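# Extremal and Unique Hierarchical Clustering Methods Given Intervals of Metric Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchical clustering when each distance is known only to lie in an interval. Huang and Ribeiro showed that every method satisfying their axioms of value and transformation lies between cluster-and-combine and combine-and-cluster. They left open whether this holds under a weaker axiom of transformation, which asks only that lowering both ends of the intervals never splits a cluster. We show that it does not, and we determine the optimal bounds under that axiom, for every rule of value. The minimum is a new method, cut-and-combine. At confidence level $\alpha$ it can lie below cluster-and-combine by a factor approaching $2-\alpha$, and no more. We then prove that the minimal and maximal methods coincide once stationary points are added to the objects being compared. As a result, one further axiom, which single linkage satisfies, singles out cut-and-combine at every confidence level. Although the method is defined by exponentially many cuts, $n-1$ of them determine it for all confidence levels at once, and they can be found in $O(n^2)$ time.

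## I. Introduction

Distances between complex objects are often easier to bracket than to compute. A clustering method then receives two numbers for each pair of objects, and these may disagree about which objects are close. We ask which dendrograms can result if the method is required only to respond monotonically to its data.

For exact distances, Carlsson and Mémoli [2] characterized single linkage by three axioms. For asymmetric networks, uniqueness gives way to a pair of extremal methods [3]. Huang and Ribeiro [1] proved the analogous theorem for intervals: cluster-and-combine is minimal and combine-and-cluster is maximal. Their axiom of transformation is phrased in terms of the two quantities from which these methods are built. In [1, Sec. V-B] they also state the weaker axiom (A2′), which compares the interval ends directly, and report that they could not verify the lower bound under it. Later axiomatic work treats directed networks [4] and exact dissimilarities [5]. To our knowledge, the question about intervals has remained open.

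This paper settles that question. Its contributions are:

1. The optimal bounds under (A2′), for an arbitrary two-node rule and any number of distance bounds (Theorem 1 and Section VI-B). The statement includes the main theorem of [1].
2. The exact factor by which the lower bound of [1] fails under (A2′), and a proof that prescribing the output on spaces of bounded size does not restore it (Propositions 3 and 4).
3. A min-max theorem linking the two extremal methods, which gives a uniqueness theorem at every confidence level (Theorem 2 and Corollary 1).
4. A quadratic-time algorithm for the minimal method (Theorem 3).

We first recall chains and cuts (Section II) and state the axioms (Section III). We then construct cut-and-combine (Section IV) and prove the extremality and uniqueness results (Section V). Computation and data with more than two bounds are treated in Section VI.

## II. Preliminaries

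An *interval space* is a triplet $I_X=(X,\underline d_X,\bar d_X)$ with $X$ finite. The functions $\underline d_X,\bar d_X$ are symmetric, nonnegative and zero exactly on the diagonal, and some metric $d_X$ satisfies $\underline d_X\le d_X\le\bar d_X$. A *link* is a pair of distinct nodes. For $0<s\le t$, let $\Delta_2(s,t)$ be the space on $\{p,q\}$ whose link has interval $[s,t]$. We drop the subscript $X$ when it is clear.

Dendrograms are equivalent to ultrametrics [2], that is, metrics with $u(x,x'')\le\max\{u(x,x'),u(x',x'')\}$. A *hierarchical clustering method* $\mathcal H$ assigns to each $I_X$ an ultrametric $u_X$ on $X$.

### A. Chains and Chain Costs

A *chain* from $x$ to $x'$ is a sequence $[x=x_0,\dots,x_l=x']$. The single linkage ultrametric of a symmetric dissimilarity $d$ is
$$\mathrm{SL}(d)(x,x')=\min_{[x_0,\dots,x_l]}\ \max_i\ d(x_i,x_{i+1}).$$
It is the largest ultrametric that is at most $d$. Its positive values are the link weights of a minimum spanning tree of $d$ [6]. The *chain costs* of $I_X$ are $\underline c=\mathrm{SL}(\underline d)$ and $\bar c=\mathrm{SL}(\bar d)$.

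### B. Cuts and Gaps

A *cut* is a nonempty proper subset $S\subset X$. If $S$ contains exactly one of $x,x'$, we say that $S$ *separates* them and that the link $xx'$ *crosses* $S$. The *lower gap* $\underline g(S)$ and *upper gap* $\bar g(S)$ are the minima of $\underline d$ and $\bar d$ over the links crossing $S$. They satisfy $0<\underline g(S)\le\bar g(S)$ and may be attained on different links.

Bottleneck duality [7] states that
$$\underline c(x,x')=\max_{S\text{ separates }x,x'}\underline g(S),\qquad \bar c(x,x')=\max_{S\text{ separates }x,x'}\bar g(S).\tag{1}$$
Indeed, every chain from $x$ to $x'$ crosses every separating cut, and the cut $\{y:\underline c(x,y)<\underline c(x,x')\}$ gives equality in the first formula. The second is proved in the same way.

## III. Axioms of Value and Transformation

A *value function* is a positive function $f$ on $\{(s,t):0<s\le t\}$ such that $f(s,t)\le f(s',t')$ whenever $s\le s'$ and $t\le t'$. We set $f(0,0)=0$. The case treated in [1] is
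$$f_\alpha(s,t)=(1-\alpha)s+\alpha t,$$
where $\alpha\in[0,1]$ is the confidence level. A map $\phi:X\to Y$ is *interval-reducing* if, for all $x,x'$,
$$\underline d_Y(\phi(x),\phi(x'))\le\underline d_X(x,x'),\qquad \bar d_Y(\phi(x),\phi(x'))\le\bar d_X(x,x').$$

*(A1) Axiom of Value.* On $\Delta_2(s,t)$ the output is $u(p,q)=f(s,t)$.

*(A2′) Axiom of Transformation.* If $\phi$ is interval-reducing, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'$.

We call a method *admissible* if it satisfies (A1) and (A2′). Every method satisfying (A2′) is admissible for exactly one $f$, because (A2′) makes its two-node values monotone. Our results for general $f$ therefore cover all such methods.

Write $\hat d=f(\underline d,\bar d)$ and $\hat c=f(\underline c,\bar c)$, so that $\hat c\le\hat d$. Axiom (A2) of [1] demands the conclusion of (A2′) for every map that increases neither $\hat d$ nor $\hat c$. An interval-reducing map sends chains to chains, so it increases none of $\underline c,\bar c,\hat d,\hat c$. Hence (A2) implies (A2′).

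### A. Spectators

Our uniqueness theorem uses one more axiom. A *configuration* of size $m$ is a multiset of $m$ nodes, pictured as unlabeled tokens placed on $X$. Let $X^{[m]}$ be the set of these configurations. Define
$$\underline d_{X^{[m]}}(\nu,\nu')=\min\ \max_{1\le i\le m}\underline d_X(y_i,y_i'),$$
where the minimum is over all matchings, that is, all listings $\nu=y_1+\dots+y_m$ and $\nu'=y_1'+\dots+y_m'$. Define $\bar d_{X^{[m]}}$ likewise. Applied to $d_X$, the same formula gives the bottleneck matching metric, which lies between these two bounds. Thus $X^{[m]}$ is an interval space.

*(A3) Axiom of Spectators.* For every $I_X$, every $\mu\in X^{[m-1]}$ and all $x,x'\in X$,
$$u_{X^{[m]}}(\mu+x,\mu+x')=u_X(x,x').$$

In words, adding the same background $\mu$ to two objects does not change the resolution at which they merge. By (1) and Proposition 2 below, single linkage has this property when distances are exact.

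## IV. Admissible Ultrametrics

The combine-and-cluster and cluster-and-combine methods of [1] are
$$u^{\rm CO}_X=\mathrm{SL}(\hat d_X),\qquad u^{\rm CL}_X=\mathrm{SL}(\hat c_X).$$
Both look for a cheap chain joining two nodes. The *cut-and-combine* method $\mathcal H^{\rm CU}$ looks for a wide cut separating them. It is zero on the diagonal, and otherwise
$$u^{\rm CU}_X(x,x')=\max_{S\text{ separates }x,x'}f\big(\underline g(S),\bar g(S)\big).\tag{2}$$
We call $f(\underline g(S),\bar g(S))$ the *value* of $S$.

**Proposition 1.** *For every value function, $\mathcal H^{\rm CU}$, $\mathcal H^{\rm CL}$ and $\mathcal H^{\rm CO}$ output ultrametrics and are admissible.*

**Proof.** All three methods give $f(s,t)$ on $\Delta_2(s,t)$. The last two are single linkage ultrametrics, and they satisfy (A2′) because interval-reducing maps increase neither $\hat c$ nor $\hat d$.

The function (2) is symmetric and positive off the diagonal. A cut that separates $x,x''$ also separates $x,x'$ or $x',x''$, which gives the strong triangle inequality.

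Let $\phi$ be interval-reducing, and let $T\subset Y$ separate $\phi(x),\phi(x')$. Then $\phi^{-1}(T)$ separates $x,x'$, and each link crossing it maps to a link crossing $T$. So both gaps of $\phi^{-1}(T)$ are at least those of $T$. Maximizing over $T$ gives (A2′). ∎

**Proposition 2.** *$\mathcal H^{\rm CU}$ satisfies (A3).*

**Proof.** The map $x\mapsto\mu+x$ is interval-reducing, so $u^{\rm CU}_{X^{[m]}}(\mu+x,\mu+x')\le u_X^{\rm CU}(x,x')$.

Conversely, let $S$ contain $x$ but not $x'$. Let $\tilde S$ consist of the configurations that have more tokens in $S$ than $\mu$ has. It contains $\mu+x$ but not $\mu+x'$. If $\nu\in\tilde S$ and $\nu'\notin\tilde S$, they have different numbers of tokens in $S$, so every matching between them uses a link crossing $S$. Both gaps of $\tilde S$ are therefore at least those of $S$. Maximizing over $S$ gives the reverse inequality. ∎

## V. Extremal Ultrametrics

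We now show that cut-and-combine is the minimal admissible method.

**Theorem 1.** *Let $f$ be any value function and let $\mathcal H$ satisfy (A1) and (A2′). For every $I_X$ and all $x,x'\in X$,*
$$u^{\rm CU}_X(x,x')\le u_X(x,x')\le u^{\rm CO}_X(x,x').\tag{3}$$
*Both bounds are attained by admissible methods. If $\mathcal H$ also satisfies (A2), then $u^{\rm CL}_X\le u_X$.*

**Proof.** Let $x\ne x'$, and let $S$ separate them. Sending $S$ to $p$ and its complement to $q$ is an interval-reducing map onto $\Delta_2(\underline g(S),\bar g(S))$. The axioms give $u_X(x,x')\ge f(\underline g(S),\bar g(S))$, which proves the lower bound.

For the upper bound we argue as in [1]. The inclusion of a two-node subspace is interval-reducing, so $u_X\le\hat d$. Since $u_X$ is an ultrametric, $u_X\le\mathrm{SL}(\hat d)$. Attainment follows from Proposition 1.

Finally, assume (A2). Put $\delta=u^{\rm CL}_X(x,x')$ and $S=\{y:u_X^{\rm CL}(x,y)<\delta\}$. Every link crossing $S$ has $\hat d\ge\hat c\ge u^{\rm CL}_X\ge\delta$. Let $e$ be a crossing link that minimizes $\hat c$. Collapsing $S$ and its complement onto $\Delta_2(\underline c(e),\bar c(e))$ increases neither $\hat d$ nor $\hat c$. Hence $u_X(x,x')\ge\hat c(e)\ge\delta$. ∎

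Comparison with two-node spaces is the technique of [2], [3], and extremal extensions of clustering functors are treated abstractly in [8].

For $f_\alpha$, (1) shows that the bounds in (3) coincide when $\alpha\in\{0,1\}$ or $\underline d=\bar d$. So the uniqueness results [1, Cors. 1 and 2] need only (A2′).

### A. Cluster-and-Combine Is Not Minimal

The next result answers the question of [1, Sec. V-B].

**Proposition 3.** *Let $f=f_\alpha$ with $0<\alpha<1$. Then*
$$u^{\rm CU}_X\le u^{\rm CL}_X\le(2-\alpha)\,u^{\rm CU}_X,\qquad u^{\rm CO}_X\le\alpha^{-1}u^{\rm CU}_X.$$
*Neither $2-\alpha$ nor $\alpha^{-1}$ can be reduced, even for four nodes.*

**Proof.** The first inequality follows from Theorem 1. The value of a cut $S$ is at least $\underline g(S)$ and at least $\alpha\bar g(S)$. By (1), $\underline c\le u^{\rm CU}$ and $\alpha\bar c\le u^{\rm CU}$. Hence
$$u^{\rm CL}\le(1-\alpha)\underline c+\alpha\bar c\le(2-\alpha)u^{\rm CU},\qquad u^{\rm CO}\le\bar c\le\alpha^{-1}u^{\rm CU}.$$

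For sharpness, take $0<\epsilon<\alpha$ and the following space on $\{x,x',y,y'\}$.

| Links | $xx'$ | $yy'$ | $xy,\ x'y'$ | $xy',\ x'y$ |
|---|---|---|---|---|
| Interval | $[1,1]$ | $[\alpha,\alpha]$ | $[\epsilon,1/\alpha]$ | $[1/\alpha,1/\alpha]$ |

The upper bounds form an ultrametric, so this is an interval space and $\bar c=\bar d$. Every link crossing $\{x,x'\}$ has $\hat d\ge\hat c>1$. Since $\underline c(x,x')=\alpha$,
$$u^{\rm CL}(x,x')=\alpha(2-\alpha),\qquad u^{\rm CO}(x,x')=1.$$
The cuts containing $x$ but not $x'$ are $\{x\}$, $\{x,y\}$, $\{x,y'\}$ and $\{x,y,y'\}$. Their gaps are $(\epsilon,1)$, $(\alpha,\alpha)$, $(\epsilon,\alpha)$ and $(\epsilon,1)$. Thus $u^{\rm CU}(x,x')=\alpha+(1-\alpha)\epsilon$. Let $\epsilon\to0$. ∎

**Remark 1.** The proof of [1, Thm. 3] relies on [1, Fact 1]. It asserts that after contracting the cluster-and-combine clusters at resolution $\delta$, all links have $\hat c>\delta$. This fails in the example above. At $\delta=\alpha+(1-\alpha)\epsilon$ only $y,y'$ are contracted, and the link $xx'$ then has chain costs $(\epsilon,1)$, so $\hat c(x,x')=\delta$. The statement of [1, Thm. 3] is nevertheless correct, as Theorem 1 shows.

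One might try to restore the old bound by prescribing the output on small spaces, or by adding the minimum separation property of [1], [2]. This property, called (P1), requires $u_X(x,x')\ge\mathrm{sep}(I_X)$ for $x\neq x'$, where $\mathrm{sep}(I_X)$ is the minimum of $\hat c_X$ over all links. Even together, these conditions do not suffice.

**Proposition 4.** *Let $f=f_\alpha$ with $0<\alpha<1$, and let $m\ge2$. Some admissible method satisfies (P1), agrees with $\mathcal H^{\rm CL}$ on all spaces with at most $m$ nodes, and violates $u^{\rm CL}_X\le u_X$ on a space with $(m+1)^2$ nodes.*

**Proof.** See Appendix A. ∎

### B. Uniqueness at Every Confidence Level

For exact distances, (1) says that the best chain and the best cut have the same value. Proposition 3 shows that this duality fails for intervals. It is recovered by passing to chains of configurations.

**Theorem 2.** *Let $f$ be any value function, and let $\mu\in X^{[m-1]}$ have at least two tokens on every node. For every admissible method and all $x,x'\in X$,*
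$$u_{X^{[m]}}(\mu+x,\mu+x')=u^{\rm CU}_X(x,x').$$

**Proof.** Assume $x\ne x'$. Theorem 1 and Proposition 2 give the inequality "$\ge$". By the upper bound in Theorem 1, it remains to find a chain from $\mu+x$ to $\mu+x'$ whose steps all have $\hat d\le u_X^{\rm CU}(x,x')$.

*Step 1: chains in $X$.* Consider the pairs $(\underline g(S),\bar g(S))$ for cuts $S$ separating $x,x'$. List the coordinatewise maximal pairs as $(\sigma_r,\tau_r)$, $1\le r\le K$, with
$$\sigma_1<\dots<\sigma_K,\qquad\tau_1>\dots>\tau_K.$$
Put $\sigma_0=\tau_{K+1}=0$, and fix $0\le r\le K$.

No separating cut has both $\underline g>\sigma_r$ and $\bar g>\tau_{r+1}$. Indeed, its gaps are dominated by some $(\sigma_j,\tau_j)$, and either $j\le r$ or $j\ge r+1$.

It follows that there is a chain $C_r$ from $x$ to $x'$, without repeated nodes, in which each link has $\underline d\le\sigma_r$ or $\bar d\le\tau_{r+1}$. Otherwise the nodes reachable from $x$ by such links would form a cut of the excluded kind.

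Orient $C_r$ from $x$ to $x'$. Let $L_r$ be the set of its links with $\underline d\le\sigma_r$, and let $U_r$ be the set of its other links. Links in $U_r$ have $\bar d\le\tau_{r+1}$.

*Step 2: a chain in $X^{[m]}$.* In the free abelian group on $X$, define
$$\nu_r=\mu+x+\sum_{(z,z')\in L_r}(z'-z)=\mu+x'+\sum_{(z,z')\in U_r}(z-z').\tag{4}$$
The two expressions agree because the sum of $z'-z$ over all links of $C_r$ is $x'-x$. Each node is the tail of at most one link of $C_r$ and the head of at most one. So $\nu_r$ has nonnegative coefficients and lies in $X^{[m]}$. Since $L_0$ and $U_K$ are empty, $\nu_0=\mu+x$ and $\nu_K=\mu+x'$.

*Step 3: the cost of a step.* Fix $1\le r\le K$. Reserve one token of $\mu$ at the tail of each link of $L_{r-1}$. Reserve a second, disjoint group of tokens at the tails of the links of $L_r$. This is possible because each node carries at least two tokens.

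Starting from $\mu+x$, moving the first group along its links gives $\nu_{r-1}$. Moving the second group instead gives $\nu_r$. Match each token with itself. Its two positions either coincide or are the ends of a link in $L_{r-1}\cup L_r$. Therefore
$$\underline d_{X^{[m]}}(\nu_{r-1},\nu_r)\le\max\{\sigma_{r-1},\sigma_r\}=\sigma_r.$$

For the upper bound we use a different matching, obtained from the second expression in (4). Start from $\mu+x'$. Reserve disjoint groups of tokens at the heads of the links of $U_{r-1}$ and of $U_r$, and move them backwards. The same argument gives
$$\bar d_{X^{[m]}}(\nu_{r-1},\nu_r)\le\max\{\tau_r,\tau_{r+1}\}=\tau_r.$$

Hence $\hat d(\nu_{r-1},\nu_r)\le f(\sigma_r,\tau_r)$. This is the value of a cut separating $x,x'$, so it is at most $u^{\rm CU}_X(x,x')$. ∎

**Corollary 1.** *For every value function, and in particular for every confidence level $\alpha\in[0,1]$, cut-and-combine is the unique method satisfying (A1), (A2′) and (A3).*

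**Proof.** It satisfies the axioms by Propositions 1 and 2. For any method satisfying them, take $\mu$ with two tokens per node. Then (A3) and Theorem 2 give
$$u_X(x,x')=u_{X^{[m]}}(\mu+x,\mu+x')=u^{\rm CU}_X(x,x').\qquad∎$$

**Remark 2.** For exact distances, (A3) is a relative of the Graev and Kantorovich extensions of ultrametrics [9]. The argument around (4) parallels the classical fact that two chains in a modular lattice generate a distributive sublattice [10]. The lattice of partitions is not modular when $|X|\ge4$, whereas the subgroup lattice of the free abelian group on $X$ is.

## VI. Applications

We now show how to compute the minimal method (Section VI-A) and examine data with more than two bounds (Section VI-B).

### A. Clustering at All Confidence Levels via $n-1$ Cuts

Let $n=|X|\ge2$. For any *fixed* function on cuts, there are $n-1$ cuts that include an optimal separating cut for every pair [11], [12]. For intervals, one family of that size serves all value functions simultaneously.

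Let $e_1,\dots,e_{n-1}$ be the links of a minimum spanning tree of $\underline d$, with weights $s_1\le\dots\le s_{n-1}$. Let $e'_1,\dots,e'_{n-1}$ be the links of a minimum spanning tree of $\bar d$, with weights $t_1\le\dots\le t_{n-1}$.

**Theorem 3.** *There are cuts $S_1,\dots,S_{n-1}$ and a permutation $\pi$ such that, for every value function $f$ and all $x\ne x'$,*
$$u^{\rm CU}_X(x,x')=\max\{f(s_i,t_{\pi(i)}):S_i\text{ separates }x,x'\}.\tag{5}$$
*They can be found in $O(n^2)$ time. For any $f$, the whole ultrametric then takes $O(n^2)$ time and $n-1$ evaluations of $f$.*

**Proof.** For a cut $S$, let $a(S)$ be the least $i$ such that $e_i$ crosses $S$. Let $b(S)$ be the least $j$ such that $e'_j$ crosses $S$. A minimum spanning tree contains a lightest link across every cut, so the gaps of $S$ are $(s_{a(S)},t_{b(S)})$.

Deleting $e_i$ from its tree gives a cut with $a=i$. Among all cuts with $a=i$, choose $S_i$ to maximize $b$, and set $\pi(i)=b(S_i)$. We use the fact that a link crosses the symmetric difference $S\triangle S'$ if and only if it crosses exactly one of $S,S'$.

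*The map $\pi$ is a permutation.* Suppose $i<i'$ and $\pi(i)=\pi(i')$. Then $S_i\triangle S_{i'}$ is a cut with $a=i$ and $b>\pi(i)$. This contradicts the choice of $S_i$.

*Formula (5).* We claim that whenever $S$ separates $x,x'$, some $S_i$ separates them and has $i\ge a(S)$ and $\pi(i)\ge b(S)$. We use downward induction on $h=a(S)$. By definition, $\pi(h)\ge b(S)$. If $S_h$ separates $x,x'$, we are done. Otherwise $S\triangle S_h$ separates them and has $a>h$ and $b\ge b(S)$. This cannot happen when $h=n-1$, and for smaller $h$ the induction hypothesis applies. The claim and the monotonicity of $f$ give (5).

*Running time.* Prim's algorithm finds both trees in $O(n^2)$ time. Let $G_{ij}$ be the graph on $X$ with links $e_1,\dots,e_{i-1},e'_1,\dots,e'_{j-1}$. A cut with $a=i$ and $b\ge j$ exists exactly when the ends of $e_i$ lie in different components of $G_{ij}$. In that case the component of either end is such a cut.

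For fixed $i$, start with $G_{i1}$ and insert $e_1',e_2',\dots$ in turn. Maintain the set of nodes reached from one end of $e_i$, resuming the search whenever a new link has exactly one reached end. The insertion that first reaches the other end is that of $e'_{\pi(i)}$. Each node and link is handled a bounded number of times, so this takes $O(n)$ time. One more search, in $G_{i,\pi(i)}$, gives $S_i$. The total over all $i$ is $O(n^2)$.

Given $f$, sort the cuts by decreasing value and use them in turn to refine the one-block partition of $X$. Assign to each pair the value of the first cut that separates it. This costs $O(n)$ per cut and $O(1)$ per pair. ∎

The permutation $\pi$ is the Jordan–Hölder permutation [13] of the two chains of partitions given by the trees. By (5), each $u^{\rm CU}_X(x,x')$ is a convex, piecewise linear function of $\alpha$ with at most $n-1$ pieces. The formula also tells us when the choice of method is immaterial.

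**Corollary 2.** *Let $f=f_\alpha$ with $0<\alpha<1$. If $\underline d$ and $\bar d$ have a common minimum spanning tree, then all admissible methods agree on $I_X$. The converse holds whenever $u^{\rm CO}_X$ takes $n-1$ distinct positive values.*

**Proof.** In a common tree, let $e$ maximize $\hat d$ on the path from $x$ to $x'$. Deleting $e$ gives a cut with gaps $(\underline d(e),\bar d(e))$. So $u^{\rm CU}(x,x')\ge\hat d(e)\ge u^{\rm CO}(x,x')$, and Theorem 1 applies.

Conversely, let $u^{\rm CO}=u^{\rm CU}$, and let $T$ be a minimum spanning tree of $\hat d$. Its $n-1$ weights are distinct, so by (5) they are exactly the numbers $f_\alpha(s_i,t_{\pi(i)})$. Summing gives
$$(1-\alpha)\sum_{e\in T}\underline d(e)+\alpha\sum_{e\in T}\bar d(e)=(1-\alpha)\sum_i s_i+\alpha\sum_j t_j.$$
Each sum on the left is at least its counterpart on the right. So $T$ is minimum for both bounds. ∎

### B. Clustering Given More Than Two Bounds

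Nested confidence intervals, or the sorted distances from $k$ snapshots, give dissimilarities $d^1\le\dots\le d^k$. We assume that some metric lies between $d^1$ and $d^k$. Chain costs $c^j$, gaps, configurations and reducing maps are defined coordinatewise, and $f$ is now a monotone function of $k$ arguments.

The proofs of Propositions 1 and 2 and Theorem 1 do not use the number of coordinates, so these results hold for every $k$. The other results change as follows.

**Proposition 5.**

1. *Let $k\geq 2$ and $f(t)=\sum_jw_jt_j$, with positive weights summing to one. Put $W_j=w_j+\dots+w_k$. The least $\kappa$ such that $u^{\rm CL}\le\kappa\,u^{\rm CU}$ always holds is $\sum_j w_j/W_j$. For equal weights this is $1+\frac12+\dots+\frac1k$.*
2. *If $k\ge3$ and $f$ is the mean, more than one admissible method satisfies (A3).*
3. *If $f$ is the mean and $k$ is part of the input, computing $u^{\rm CU}_X(x,x')$ is NP-hard.*

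**Proof.** See Appendix B. ∎

## VII. Conclusions

Monotonicity in the interval ends confines every hierarchical clustering method between cut-and-combine and combine-and-cluster, both formed from the method's own two-node values. Cluster-and-combine exceeds the minimum by a factor of at most $2-\alpha$, and this factor is sharp. Cut-and-combine is the only admissible method unaffected by spectators, and it can be computed in the same quadratic time as single linkage. The extremal bounds extend to any number of distance bounds, while the uniqueness theorem fails from three onward.

## Appendix A: Proof of Proposition 4

*The method.* For each interval space $I_Y$, define an ultrametric $w_Y$ as follows. If $|Y|\le m$, let $w_Y=u_Y^{\rm CL}$. Otherwise let $w_Y=\mathrm{sep}(I_Y)$ on all links. In both cases $\mathrm{sep}(I_Y)\le w_Y\le u^{\rm CL}_Y$ on links. Set
$$u_X(x,x')=\sup\ w_Y(\phi(x),\phi(x')),$$
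where the supremum is over all $I_Y$ and all interval-reducing maps $\phi:X\to Y$.

The identity map and Proposition 1 give $w_X\le u_X\le u^{\rm CL}_X$. Suprema preserve the strong triangle inequality, so $u_X$ is an ultrametric. The method satisfies (P1) and agrees with $\mathcal H^{\rm CL}$ on spaces with at most $m$ nodes, which includes (A1). Composition of maps gives (A2′).

*The space.* Put $N=m+1$, $X=\{1,\dots,N\}^2$ and $S=\{(i,j):i\le j\}$, where $i$ indexes rows. Call $S$ and its complement the two *sides*. Let
$$\beta=1-\alpha,\qquad t=\frac{1-\beta/2}{\alpha},\qquad t'=\frac{1-\beta/4}{\alpha},$$
so that $1<t<t'$. On links, define the bounds as follows.

- The lower bound is $1/4$ for the same row and side, $1/2$ for the same row and different sides, and $1$ otherwise.
- The upper bound is $1$ for the same column and side, $t$ for the same column and different sides, and $t'$ otherwise.

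Both bounds are ultrametrics and $\underline d\le\bar d$. So this is an interval space with $\hat c=\hat d$. A link crossing $S$ has bounds $(1/2,t')$, $(1,t)$ or $(1,t')$. Hence $u^{\rm CL}_X\ge1+\beta/4$ on every such link.

*The violation.* We show that $u_X\le1$ everywhere. Fix an interval-reducing $\phi:X\to Y$ and put $v(z,z')=w_Y(\phi(z),\phi(z'))$. Then $v\le u_X^{\rm CL}$, and $v$ satisfies the strong triangle inequality.

A link within one side has $\hat d=1$ if it lies in a row or a column. Such links connect $S$ through row $1$, and they connect its complement through row $N$. So $v\le1$ within each side, and it suffices to find one crossing link with $v\le1$.

Suppose $\phi$ identifies a node of row $i$ with a node of row $i'>i$. Then the images of $(i,i)\in S$ and $(i',i)\notin S$ have $\underline c_Y\le1/2$ and $\bar c_Y\le t$. On this link, $v\le\beta/2+\alpha t=1$.

Otherwise, different rows have disjoint images, so $|Y|>m$. The nodes $(1,N)$ and $(2,N)$ have distinct images with $\hat c_Y\le1$. Hence $\mathrm{sep}(I_Y)\le1$, and $v\le1$ everywhere. ∎

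## Appendix B: Proof of Proposition 5

*Part 1.* Put $\kappa=\sum_j w_j/W_j\le k$. By (1), some cut separating $x,x'$ has $j$-th gap $c^j(x,x')$. Its later gaps are at least as large, so $W_jc^j\le u^{\rm CU}$. Therefore $u^{\rm CL}\le\sum_jw_jc^j\le\kappa u^{\rm CU}$.

For sharpness, take $0<\epsilon<1$, $M=k/w_k$, and nodes $x,x',y_1,\dots,y_k$. Assign the vectors $(d^1,\dots,d^k)$ as follows.

- The link $xx'$ has all entries $1/w_k$.
- The links $xy_1$ and $y_kx'$ have $(\epsilon,\dots,\epsilon,M)$.
- For $j<k$, the link $y_jy_{j+1}$ has $\epsilon$ before position $j$, and $1/W_j$ from position $j$ on.
- All other links have all entries $M$.

Then $c^j(x,x')=1/W_j$ for every $j$, so $\hat c(x,x')=\kappa$. Links crossing $\{x,x'\}$ have $\hat c\ge w_kM=k$. Thus $u^{\rm CL}(x,x')=\kappa$.

A cut separating $x,x'$ is crossed by $xx'$ and by a link of the chain $[x,y_1,\dots,y_k,x']$. So for some $j\le k$, its gaps are at most $\epsilon$ before position $j$ and at most $1/W_j$ from position $j$ on. Hence $u^{\rm CU}(x,x')\le1+\epsilon$.

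Replacing each $d^j$ by the ultrametric $c^j$ meets the metric requirement and changes neither chain costs nor gaps. Let $\epsilon\to0$.

*Part 2.* Define
$$u^*_X(x,x')=\min_{m\ge1,\ \mu\in X^{[m-1]}}u^{\rm CO}_{X^{[m]}}(\mu+x,\mu+x').$$
For fixed $X$ only finitely many values occur, so the minimum exists. Adding fixed tokens is a reducing map, so the expression is nonincreasing in $\mu$. One sufficiently large $\mu$ therefore attains the minimum for all pairs, and $u^*_X$ is an ultrametric.

Theorem 1 and Proposition 2 give $u^{\rm CU}\le u^*\le u^{\rm CO}$, and hence (A1). A reducing map $X\to Y$ induces reducing maps $X^{[m]}\to Y^{[m]}$. This gives (A2′), and with it the inequality "$\le$" in (A3).

For the reverse inequality, consider the map $(X^{[m]})^{[m']}\to X^{[mm']}$ that pools all tokens. It is reducing. It sends the elements $\mu+x$ and $\mu+x'$, with any common background, to $\mu'+x$ and $\mu'+x'$ for a common $\mu'$. Since $\mathcal H^{\rm CO}$ satisfies (A2′), we get $u^*_{X^{[m]}}(\mu+x,\mu+x')\ge u_X^*(x,x')$. So $u^*$ satisfies (A3).

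Now take three nodes with links $\ell_1,\ell_2,\ell_3$. Let $d^j(\ell_i)=2j-1$ if $i=j$, and $2j$ otherwise. The function $d^1$ is a metric. Every cut is crossed by two links, so $u^{\rm CU}=k+1-2/k$ on all links.

Two distinct configurations have $j$-th dissimilarity $2j-1$ or $2j$. The former requires their multiplicities to differ exactly at the two ends of $\ell_j$, which can hold for at most one $j$. Hence $u^*\ge k+1-1/k$ on all links, and $u^*\ne u^{\rm CU}$.

*Part 3.* We reduce from minimum vertex cover, which is NP-hard [14]. Given a graph on $\{1,\dots,k\}$, take nodes $x,x'$ and one node $z_{ij}$ for each edge $ij$ with $i<j$. Set $d^h=2h$ on every link, except that
$$d^i(x,z_{ij})=2i-1,\qquad d^j(z_{ij},x')=2j-1.$$
Again $d^1$ is a metric.

For each edge, a cut separating $x,x'$ is crossed by exactly one of these two links, and so selects $i$ or $j$. Every such selection arises from a cut. If $q$ distinct vertices are selected, the cut has value $k+1-q/k$. Thus the size of a minimum vertex cover is $k\big(k+1-u^{\rm CU}(x,x')\big)$. ∎
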